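# A folk theorem for open-loop equilibria of generic games with expanding dynamics and finite control sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic discrete-time games in which the players commit to sequences of controls and observe nothing. The state space is a torus and the control sets are finite. The law of motion is $C^2$, expands distances by a factor greater than two, and has a derivative that does not vary too much with the controls. For almost every small perturbation of such a law and almost every initial state, we determine, up to a boundary case, which invariant measures are the statistics of Nash equilibria of patient players. The entropy of the measure must be at least the sum of its Lyapunov exponents, and each player must get at least an explicit reservation value. Conversely, a measure with enough entropy that gives each player strictly more is attained by strict open-loop Nash equilibria as the discount factor tends to one. Thus a folk theorem holds without monitoring and without any reaction to deviations.

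## 1. Introduction

This paper is about open-loop Nash equilibria of deterministic discrete-time games with an infinite horizon. Our aim is to give necessary conditions and sufficient conditions for their long-run behavior in a regime that the maximum principle does not reach.

Domínguez Corella and Hernández-Lerma [6, Section 4] characterize interior open-loop equilibria by a maximum principle and a transversality condition. Following Aseev et al. [1], they take as costate of player $j$ a series which, with discount factor $\beta$, reads
$$\sum_{k\ge t}\beta^k\,\frac{\partial g^j}{\partial x}(x_k,u_k)\prod_{s=t}^{k-1}\frac{\partial f}{\partial x}(x_s,u_s).$$
They assume that it converges uniformly. When the dynamics expands and the players are patient, the product outgrows $\beta^{-k}$, and a small change in one control alters the whole future. We ask what the equilibria are in that case.

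The answer depends on the control sets. If they have interior points, each player can steer the state alone, and conflicting interests can leave no equilibrium at all (Proposition 14). If they are finite, there is a folk theorem. Under Assumption 1, for almost every perturbed law of motion and almost every initial state, the invariant measures $\mu$ that arise as statistics of equilibria satisfy
$$h(\mu)\ge\chi(\mu),\qquad \int g^j\,d\mu\ge r^j(\mu)\quad\text{for every player }j .$$
Here $h$ is the entropy, $\chi$ is the sum of the Lyapunov exponents, and $r^j$ is defined in (3). This is Theorem 6. By Theorem 7, the conditions are also sufficient when the second group of inequalities is strict.

The reason is that the players together have exponentially more plans than any one of them. Together they can find an orbit with unusually high payoffs. A unilateral deviation moves the state off this orbit, and the deviator has too few plans to find an equally good one. This works however small the effect of the controls on the next state is. The equilibria depend on the exact initial state, and we claim no robustness to noise.

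The folk theorems for repeated and stochastic games [7, 10, 12] rely on players who observe signals and react to them. Open-loop equilibria need not exist or be unique in linear-quadratic games [8, 23], and they can be efficient in some fishery models [4]. We know of no earlier folk theorem for them. Entropy constraints on feasible behavior appear in data-rate theorems [16] and, for repeated games, in Gossner, Hernández and Neyman [11]. Steering a chaotic system with small controls goes back to [17]. The form of $r^j$ is that of the speed of a branching random walk [3].

Our main tool is the transversality method of fractal geometry [9, 20]. Lemma 8 is a quantitative relative of the absolute continuity theorems in [18, 19]. We apply it to measures that depend on the parameter, a difficulty also treated in [2]. The proof of necessity borrows transversality at several points from Tsujii [21], and the use of many independent local perturbations from Moreira and Yoccoz [15].

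Section 2 contains the model, the two theorems and an example, followed by the proofs of two technical lemmas. Section 3 treats equilibrium payoffs and control sets with interior.

## 2. The Folk Theorem

### 2.1. The Game Model

The state space is $X=\mathbb R^n/\mathbb Z^n$. We write $x\equiv y$ for equality modulo $\mathbb Z^n$, and $|E|$ for the Lebesgue measure of a set $E$.

Player $j\in\{1,\dots,N\}$ has a finite control set $U^j$ with at least two elements. Put $U=U^1\times\dots\times U^N$. The state obeys
$$x_{t+1}=f(x_t,u_t)+a(u_t),\qquad a(u)=a^1(u^1)+\dots+a^N(u^N).\tag{1}$$
The vectors $a^j(u^j)\in\mathbb R^n$ form a finite-dimensional parameter $a$. The following conditions are in force throughout.

**Assumption 1.**

(a) Each $f(\cdot,u)$ has a $C^2$ lift $F_u:\mathbb R^n\to\mathbb R^n$, and there is an integer matrix $A$ with $F_u(x+z)=F_u(x)+Az$ for all $z\in\mathbb Z^n$ and all $u$.

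(b) There are $\lambda,\lambda'$ with $4\lambda+\lambda'<2$ such that, for all $x,u,u'$,
$$\|DF_u(x)^{-1}\|\le\lambda,\qquad \|DF_{u'}(x)DF_u(x)^{-1}-\mathbb I\|\le\lambda'.$$

(c) The payoff functions $g^j:X\times U\to\mathbb R$ are Lipschitz in $x$.

If $f$ does not depend on $u$, then (b) just says that $f$ expands by a factor greater than two.

A multistrategy is a sequence $\psi=(u_t)\in\Psi:=U^{\mathbb N_0}$, and its $j$th component is the plan of player $j$. His payoff is
$$v^j_\beta(x_0,\psi)=(1-\beta)\sum_{t\ge0}\beta^tg^j(x_t,u_t)=\sum_{T\ge1}(1-\beta)^2T\beta^{T-1}\cdot\frac1T\sum_{t<T}g^j(x_t,u_t).\tag{2}$$
The weights $(1-\beta)^2T\beta^{T-1}$ form a probability distribution with mean at most $2/(1-\beta)$. A multistrategy is a *Nash equilibrium* if no player gains by changing his plan. It is *strict* if every such change lowers his payoff.

On $Y=X\times\Psi$ let $S(x,\psi)=(f(x,u_0)+a(u_0),\sigma\psi)$, where $\sigma$ is the shift. The *empirical measure* of a point $y$ is $\mathcal E_T(y)=\frac1T\sum_{t<T}\delta_{S^ty}$. Probability measures carry the weak topology. For an $S$-invariant probability $\mu$, let $h(\mu)$ be its Kolmogorov–Sinai entropy, and let $\chi(\mu)=\int\log|\det DF_{u_0}(x)|\,d\mu$.

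**Definition 2.**

(a) Let $\beta\to1$, possibly along a sequence. A family $(\psi_\beta)$ *has statistics* $\mu$ from $x_0$ if $\mathcal E_{\lceil s/(1-\beta)\rceil}(x_0,\psi_\beta)\to\mu$ for every $s>0$.

(b) An invariant $\mu$ is *feasible* if $h(\mu)\ge\chi(\mu)$.

(c) The *reservation value* of player $j$ at an invariant $\mu$ is
$$r^j(\mu)=\inf_{\theta>0}\frac{P^j(\theta,\mu)}{\theta},\qquad P^j(\theta,\mu)=\lim_{T\to\infty}\frac1T\int\log\Big[\sum_{u^j_0,\dots,u^j_{T-1}}\int_Xe^{\theta\sum_{t<T}g^j(x_t,u_t)}dx_0\Big]d\mu .\tag{3}$$
In (3), $\mu$ supplies only the controls of the other players.

In the situation of (a), $\mu$ is invariant, and by (2) the payoffs tend to $\int g^jd\mu$. The limit in (3) exists by (C4) below.

### 2.2. Coding of Trajectories

We may confine $a$ to a fixed large open ball. The letter $C$ denotes constants that do not depend on the lengths of the words involved.

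By Hadamard's theorem, each $F_u$ is a diffeomorphism with a $\lambda$-Lipschitz inverse. Let $\Lambda$ be a Lipschitz constant of all the $F_u$. Let $\mathcal D\ni0$ be a set of representatives of $\mathbb Z^n/A\mathbb Z^n$, and take $\mathcal A=U\times\mathcal D$ as an alphabet. For a letter $(u,d)$ and a word $w=w_0\cdots w_{T-1}$ of length $|w|=T$, put
$$\phi_{(u,d)}(y)=F_u^{-1}(y+d-a(u)),\qquad \phi_w=\phi_{w_0}\circ\dots\circ\phi_{w_{T-1}}.$$
The *path* of $(w,y)$ is $x_t=\phi_{w_t\cdots w_{T-1}}(y)$, $0\le t\le T$. Modulo $\mathbb Z^n$ it solves (1).

Let $Q=[0,1)^n$, and fix a closed ball $B\supset Q$ that every $\phi_w$ maps into itself. For $\omega\in\Omega:=\mathcal A^{\mathbb N_0}$, the maps $\phi_{\omega_0\cdots\omega_{T-1}}$ converge to a constant map $\phi_\omega$, whose value we call $\Pi_a\omega$. We record four facts.

**(C1)** For the words of length $T$ with given controls, $\phi_w(y)=\Phi(y+z(w))$. Here $\Phi^{-1}$ is the composition of the maps $F_{u_t}+a(u_t)$, and $z(w)=\sum_tA^{T-1-t}d_t$. The vectors $z(w)$ represent each class of $\mathbb Z^n/A^T\mathbb Z^n$ once. So if the controls lead from $x$ to the class of $y$, exactly one of these words has $\phi_w(y)\equiv x$. In particular, the sets $\phi_w(Q)$ tile $X$.

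**(C2)** If two words share their first $M$ letters, then their paths in $B$, with parameters $a$ and $\tilde a$, satisfy
$$|x_t-\tilde x_t|\le C(|a-\tilde a|+\lambda^{M-t}),\qquad t\le M.$$
Hence the sum of a Lipschitz function along the path of $(w,y)$ varies by at most $C$ as $y$ ranges over $B$. We call this *bounded distortion*.

**(C3)** The map $\pi_a:\Omega\to Y$ that sends $\omega$ to the class of $\Pi_a\omega$ and the controls of $\omega$ is continuous, and $\pi_a\sigma=S\pi_a$. It is onto by (C1) and compactness. It is finite-to-one, because the first $T$ letters of a preimage are determined by one of boundedly many lifts of $x_T$ to $B$. So every invariant measure on $Y$ lifts to $\Omega$, and every invariant lift has the same entropy [14].

For a set $O$ of parameters, define the following, with suprema and infima over $a\in O$ and $y\in B$:
$$J_O(w)=\sup|\det D\phi_w(y)|^{-1},\qquad V_O(w)=\sup|\det D\phi_w(y)|,$$
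$$\underline G^j_O(w)=\inf\sum_{t<|w|}g^j(x_t,u_t),\qquad \overline G^j_O(w)=\sup\sum_{t<|w|}g^j(x_t,u_t),$$
$$Z^j_O(\theta,w)=\sum_{w'\sim_jw}V_O(w')\,e^{\theta\overline G^j_O(w')}.$$
Here $w'\sim_jw$ means that the two words have the same length and the same controls for all players other than $j$. Under concatenation, $J_O$ and $Z^j_O$ are submultiplicative and $\underline G^j_O$ is superadditive. We omit the subscript when $O=\{a\}$.

**(C4)** By (C1) and bounded distortion, $\log Z^j(\theta,\cdot)$ is additive up to an error $C(1+\theta)$, and it agrees with the logarithm in (3) up to such an error. Cut a word into blocks of length $k$ and average over the $k$ offsets. This gives
$$\Big|\frac1T\log Z^j(\theta,\omega_0\cdots\omega_{T-1})-\frac1{kT}\sum_{t<T}\log Z^j(\theta,\omega_t\cdots\omega_{t+k-1})\Big|\le C(1+\theta)\Big(\frac1k+\frac kT\Big).$$
Hence the limit in (3) exists. Moreover, along any sequence with $T\to\infty$ and $\mathcal E_T(\pi_a\omega)\to\mu$, the first term tends to $P^j(\theta,\mu)$, uniformly for bounded $\theta$.

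The next lemma is the process-level large deviation principle for independent uniform letters; see [5, Section 6.5].

**Lemma 3.** *Let $\nu$ be an invariant probability on $\Omega$, and let $\varepsilon>0$.*

*(a) There is a neighborhood of $\nu$ such that, for large $T$, at most $e^{T(h(\nu)+\varepsilon)}$ words of length $T$ have an extension $\omega$ with $\mathcal E_T(\omega)$ in it.*

*(b) For every neighborhood of $\nu$ and large $T$, at least $e^{T(h(\nu)-\varepsilon)}$ words of length $T$ have $\mathcal E_T(\omega)$ in it for all their extensions $\omega$.*

We now describe how a change of control depends on the parameter. Let $w$ be a finite or infinite word with first control $u$. Let $u'\ne u$, and let $w'$ be a finite word. Put
$$\Theta=F_{u'}(\phi_w(y))+a(u')-\phi_{w'}(y').\tag{4}$$
Thus $\Theta\in\mathbb Z^n$ means that playing $u'$ at the start of the first path leads to the start of the second. Choose $j$ with $u^j\ne u'^j$. A *slice* is the set of parameters obtained from a given one by adding $s\in\mathbb R^n$ to $a^j(u^j)$ and subtracting it from $a^j(u'^j)$.

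**Lemma 4.** *(a) On each slice, $\|\partial_s\Theta+2\mathbb I\|\le(2\lambda+\lambda')/(1-\lambda)<2$. So $s\mapsto\Theta$ is a $C^1$ diffeomorphism of $\mathbb R^n$ with uniform bi-Lipschitz bounds.*

*(b) Let $O$ be a ball of parameters, $y\in B$, and $E\subset Q$ a Borel set. The set of $a\in O$ such that $\Theta\in\mathbb Z^n$ for some $y'\in E$ has measure at most $CV_O(w')|E|$.*

*Proof.* Along a slice, $\partial_sa(u_t)=e_t\mathbb I$ with $e_t\in\{0,\pm1\}$. So the first point of any path satisfies
$$\partial_sx_0=-\sum_te_t\,DF_{u_0}(x_0)^{-1}\cdots DF_{u_t}(x_t)^{-1},\qquad\|\partial_sx_0\|\le\frac{\lambda}{1-\lambda}.\tag{5}$$
For infinite words this follows by uniform convergence. If $(x_t)$ and $(x'_t)$ are the two paths in (4), then
$$\partial_s\Theta=DF_{u'}(x_0)DF_u(x_0)^{-1}(\partial_sx_1-\mathbb I)-\mathbb I-\partial_sx'_0 ,$$
and (a) follows.

In (b), only boundedly many integer values can occur. For each of them and each slice, the equation has a unique solution $s(y')$, and $|\det Ds(y')|\le C|\det D\phi_{w'}(y')|$. Integrate over the $y'\in E$ whose solution lies in $O$, and then over the slices. ∎

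### 2.3. Necessary Conditions

To show that a player can always secure his reservation value, we perturb the law of motion locally as well.

For $k\ge3$, divide $X$ into closed cubes of side $2^{-k}$, which we call the cubes of level $k$. To the cube with center $i$ attach a bump $b_{k,i}:X\to[0,1]$, rescaled from one fixed smooth function. It equals $1$ within sup-distance $2^{-k}$ of $i$ and vanishes beyond distance $2^{1-k}$. Let
$$\xi(x,u)=\sum_{k,i}\zeta_{k,i,u}\,b_{k,i}(x),$$
where the $\zeta_{k,i,u}$ are independent and uniform on $[-\alpha_k,\alpha_k]^n$, with $\alpha_k=\alpha8^{-k}$. Then $\|\xi\|_{C^2}\le C\alpha$.

Fix any $\alpha>0$ so small that all the laws $f+\xi$ satisfy Assumption 1 with common constants. In this subsection and in Subsection 2.7, the game has $f+\xi$ in place of $f$.

A *$j$-kernel of length $m$* is a rational probability vector $q$ whose support is one class of $\sim_j$ in $\mathcal A^m$. It prescribes the controls of the other players for $m$ periods. Put
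$$\mathcal I(q)=\sum_wq(w)\log\big(q(w)J(w)\big),\qquad\gamma(q)=\Big\lfloor\sum_wq(w)\underline G^j(w)\Big\rfloor .$$
The following lemma is proved in Subsection 2.7.

**Lemma 5.** *For each finite set $\mathcal Q$ of $j$-kernels of length $m$ there is a constant $C_1$ such that the following holds for almost every $(\xi,a,x_0)$, every rational $\varepsilon\in(0,1)$, and all large multiples $T$ of $m$.*

*Put $\ell=\lceil C_1\varepsilon T\rceil$. Let the plans of the other players be arbitrary. Let $q_1,\dots,q_{T/m}\in\mathcal Q$ agree with them on the successive blocks of length $m$ in $[\ell,\ell+T)$, and suppose that*
$$\sum_{i\le l}\mathcal I(q_i)\le\varepsilon T\quad\text{for all }l.\tag{6}$$
*Then player $j$ has a plan whose undiscounted payoff in the first $l$ blocks is at least $\sum_{i\le l}\gamma(q_i)-\varepsilon T$, for all $l$.*

**Theorem 6.** *For almost every $(\xi,a,x_0)$, the following hold for every family $(\psi_\beta)$ that has statistics $\mu$ from $x_0$.*

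*(a) The measure $\mu$ is feasible.*

*(b) The payoff of a best reply of player $j$ to $\psi_\beta$ has lower limit at least $r^j(\mu)$. In particular, if the $\psi_\beta$ are Nash equilibria, then $\int g^jd\mu\ge r^j(\mu)$ for every $j$.*

*Proof.* (a) Fix $\xi$ and $a$. Let $\nu$ be invariant on $\Omega$ with $h(\nu)<\chi(\nu)$. If $\mathcal E_T(\omega)$ is close to $\nu$, then $|\phi_{\omega_0\cdots\omega_{T-1}}(B)|\le Ce^{-T(\chi(\nu)-\varepsilon)}$. By Lemma 3(a), $\nu$ therefore has an open neighborhood $\mathcal N$ such that $\{\Pi_a\omega:\mathcal E_T(\omega)\in\mathcal N\}$ has exponentially small measure.

Countably many such neighborhoods cover all these $\nu$. By the Borel–Cantelli lemma and (C3), almost every $x_0$ has the following property:
$$\text{every limit of measures }\mathcal E_{T_i}(x_0,\psi_i)\text{ with }T_i\to\infty\text{ is feasible.}\tag{7}$$
This gives (a).

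(b) We discard the exceptional sets of Lemma 5 for the countably many $\mathcal Q$. Fix $\eta\in(0,1)$ and a large $m\ge1/\eta$. On each class of $\sim_j$ in $\mathcal A^m$ consider the probability vectors
$$q_\theta(w)=V(w)e^{\theta\overline G^j(w)}/Z^j(\theta,w),\qquad0\le\theta\le1/\eta .$$
By compactness, there is a finite set $\mathcal Q$ of $j$-kernels such that each $q_\theta$ can be replaced by an element of $\mathcal Q$ with the same support, changing $\mathcal I$ and $\gamma$ by at most $1$.

Take a small rational $\varepsilon$, and let $T$ be a multiple of $m$ nearest to $1/(\eta(1-\beta))$. Group the blocks of $[\ell,\ell+T)$ into a fixed number of segments of nearly equal length. Choose this number so large that each segment has length at most $\varepsilon T$, and any sum of $|\mathcal I(q_i)|$ over it, with $q_i\in\mathcal Q$, is at most $\varepsilon T$.

For a segment of length $\tau$, let $p(\theta)$ be the sum of $\log Z^j(\theta,\cdot)$ over its blocks, and put $H(\theta)=p(\theta)-\theta p'(\theta)$. If we use the replacement of $q_\theta$ on each of its blocks, bounded distortion gives
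$$\sum\mathcal I(q_i)\le-H(\theta)+C_0\tau/m,\qquad\sum\gamma(q_i)\ge p'(\theta)-C_0\tau/m,$$
where $C_0$ does not depend on $m$ or $\theta$.

The function $p$ is convex, $|p'|\le\tau\|g^j\|_\infty$, and $\tau\log2\le p(0)\le C\tau$ by (C1). So $H\le C\tau$, and $H(\theta_0)\ge\tau/3$ at $\theta_0=1/(1+8\|g^j\|_\infty)$. We may assume $m\ge3C_0$. Let $\theta$ be the largest number in $[\theta_0,1/\eta]$ with $H(\theta)\ge C_0\tau/m$. Either equality holds or $\theta=1/\eta$, and in both cases $H(\theta)/\theta\le C\eta\tau$. With this choice,
$$\sum\mathcal I(q_i)\le0,\qquad\sum\gamma(q_i)\ge p(\theta)/\theta-C\eta\tau .$$

The empirical measure of $(x_0,\psi_\beta)$ over each segment tends to $\mu$. By submultiplicativity and (C4), $p(\theta)/\theta\ge\tau(r^j(\mu)-o(1))$.

Condition (6) holds, so Lemma 5 applies for $\beta$ close to $1$. It gives a plan that earns at least $t(r^j(\mu)-C\eta)-C_\eta\varepsilon T$ in the first $t$ periods, for every $t\le T$. Here $C_\eta$ does not depend on $\varepsilon$. In (2), the horizons beyond $T$ have weight at most $C\eta$. So the plan has payoff at least $r^j(\mu)-C\eta-2C_\eta\varepsilon/\eta$. Let $\varepsilon\to0$ and then $\eta\to0$. ∎

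### 2.4. Sufficient Conditions

The converse needs no local perturbation. It holds for every law that satisfies Assumption 1, and so for every $f+\xi$.

**Theorem 7.** *For almost every $a$, almost every $x_0$ has the following properties.*

*(a) Every feasible $\mu$ is the statistics from $x_0$ of some family $(\psi_\beta)$.*

*(b) If in addition $\int g^jd\mu>r^j(\mu)$ for every $j$, the family can be chosen so that $\psi_\beta$ is a strict Nash equilibrium for every $\beta$ close to $1$.*

Theorems 6 and 7 leave undecided only the measures for which some player gets exactly his reservation value.

To prove Theorem 7, we build a measure on $\Omega$ that is carried by equilibria and show that its image under $\Pi_a$ has a density. Let $\rho_w$ be the density of $\phi_w(y)$ when $y$ is uniform on $Q$. For a probability $\nu$ on $\Omega$, write $\nu[w]$ for the measure of the cylinder of $w$, and put $\rho^\nu_M=\sum_{|w|=M}\nu[w]\rho_w$. For a ball $O$, let $\frac12O$ be the concentric ball of half the radius. The next lemma is proved in Subsection 2.6.

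**Lemma 8.** *Let $O$ be an open ball of parameters. Suppose that $\nu[w]J_O(w)\le K_0\kappa^{|w|}$ for all $w$, where $\kappa<1$. Then, for almost every $a\in\frac12O$, the image of $\nu$ under $\Pi_a$ has a density $\rho^\nu$, and*
$$\int_{\frac12O}\|\rho^\nu-\rho^\nu_M\|_{L^1}\,da\le Ce^{-cM}.$$
*The constants $C,c>0$ depend on $\nu$ only through $K_0$ and $\kappa$.*

A *code* is a pair $(W,O)$, where $W\subset\mathcal A^m$ is nonempty, $O$ is an open ball with rational center and radius, and
$$\#W\ge2J_O(w)\quad\text{for all }w\in W.\tag{8}$$
The code is *deterrent* if there are numbers $c_j$, $\theta_j>0$ and $\varepsilon>0$ such that
$$\underline G^j_O(w)\ge(c_j+2\varepsilon)m,\qquad Z^j_O(\theta_j,w)\le e^{\theta_jc_jm}\quad\text{for all }j\text{ and all }w\in W.\tag{9}$$
There are only countably many codes.

**Lemma 9.** *Fix $a$, a feasible $\mu$, and an open neighborhood $\mathcal N$ of $\mu$. There is a code $(W,O)$ with $a\in\frac12O$ such that $\mathcal E_m(\pi_a\omega)\in\mathcal N$ whenever $\omega$ begins with a word of $W$. If $\int g^jd\mu>r^j(\mu)$ for all $j$, the code can be taken deterrent.*

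*Proof.* For the last assertion, first choose $c_j,\theta_j,\varepsilon$ with $P^j(\theta_j,\mu)<\theta_jc_j$ and $c_j+2\varepsilon<\int g^jd\mu$. By bounded distortion and (C4), we can shrink $\mathcal N$ so that, for large $m$, the condition $\mathcal E_m(\pi_a\omega)\in\mathcal N$ implies (9) at $O=\{a\}$ with strict inequalities.

By (C1), $\sum_{|w|=T}V(w)$ is comparable to $(\#U)^T$. The variational principle [22, Theorem 9.10] therefore gives $\sup(h-\chi)=\log\#U>0$ over the invariant measures on $\Omega$. Mix a lift of $\mu$ with a small amount of a measure for which $h>\chi$. Since entropy is affine, this gives an invariant $\nu$ with $h(\nu)>\chi(\nu)$ whose image lies in $\mathcal N$.

For small $\delta$ and large $m$, Lemma 3(b) gives a set $W$ with the required empirical measures such that $\#W\ge e^{m(h(\nu)-\delta)}$ and $J(w)\le Ce^{m(\chi(\nu)+\delta)}$ on $W$. So (8) also holds strictly at $O=\{a\}$. These finitely many strict inequalities persist on a small ball. ∎

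Let $\operatorname{dev}^j_T(a,\omega)$ be the largest value of $\sum_{t=1}^Tg^j(x_t,u_t)$ that player $j$ can obtain from the state $\Pi_a\omega$ by changing his controls in $\omega$, given that he changes the one at time $0$.

**Lemma 10.** *For every $\omega\in\Omega$, every ball $O$, every $\theta>0$ and every $c\in\mathbb R$,*
$$|\{a\in O:\operatorname{dev}^j_T(a,\omega)>cT\}|\le Ce^{-\theta cT}Z^j_O(\theta,\omega_1\cdots\omega_T).$$

*Proof.* By (C1), a deviation follows from time $1$ the path of some $(w',y')$ with $w'\sim_j\omega_1\cdots\omega_T$ and $y'\in Q$. If it earns more than $cT$, then $\overline G^j_O(w')>cT$. By Lemma 4(b), a given control at time $0$ leads into $\phi_{w'}(Q)$ only for a set of $a\in O$ of measure at most $CV_O(w')$. Sum over these controls and words, using $1\le e^{\theta(\overline G^j_O(w')-cT)}$. ∎

**Proposition 11.** *Let $(W,O)$ be a code. For almost every $a\in\frac12O$ and almost every $x_0$ there is an $\ell$ with the following property. For every $\beta$ close to $1$, there is an $\omega$, made of $\ell$ letters followed by words of $W$, with $\Pi_a\omega\equiv x_0$. If the code is deterrent, $\omega$ can be chosen so that its controls form a strict Nash equilibrium.*

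*Proof.* **Step 1: reaching almost every state.** For a multiple $\ell$ of $m$, let $\nu_\ell$ be the law of $\ell$ independent uniform letters followed by independent uniform words of $W$. By (8), $\nu_\ell[w]J_O(w)\le C2^{-|w|/m}$. Here and below, constants may depend on $\ell$ and on the code. By Lemma 8, all the densities $\rho^{\nu_\ell}$ exist for almost every $a\in\frac12O$.

Fix a control $u$. The $m$th iterate of $f(\cdot,u)+a(u)$ is a $C^2$ expanding map, so it has an ergodic invariant probability equivalent to Lebesgue measure [13]. Hence almost every orbit of this map enters the projection of $\{\rho^{\nu_0}>0\}$ to $X$. By (C1), the projections of the sets $\{\rho^{\nu_\ell}>0\}$ cover almost all of $X$. Since $\rho^{\nu_\ell}$ vanishes off the compact set $\Pi_a(\operatorname{supp}\nu_\ell)$, the first assertion follows.

Now let the code be deterrent. Fix $\ell$ and write $\nu=\nu_\ell$.

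**Step 2: profitable deviations are rare.** Call $\omega$ *$(a,L)$-safe at time $t$* if
$$\operatorname{dev}^j_T(a,\sigma^t\omega)\le(c_j+\varepsilon)T\quad\text{for all }j\text{ and all }T\in[L,L^3].$$
If $\omega\in\operatorname{supp}\nu$, then by (9) each subword $w$ of length $T$ satisfies
$$Z^j_O(\theta_j,w)\le Ce^{\theta_jc_jT},\qquad\underline G^j_O(w)\ge(c_j+2\varepsilon)T-C.\tag{10}$$
By Lemma 10 and Fubini's theorem, there is $c>0$ with
$$\int_O\nu\{\omega\text{ is not }(a,L)\text{-safe at }t\}\,da\le Ce^{-4cL}.$$
Call $a$ *$L$-regular* if the integrand is at most $e^{-3cL}$ for every $t$. Under $\nu$, the sequences $\sigma^t\omega$ have at most $\ell+m$ different laws. So, by Markov's inequality and the Borel–Cantelli lemma, almost every $a$ is $L$-regular for all large $L$.

**Step 3: removing them at all times.** Let $L$ be large and let $a'$ be $L$-regular. Choose a multiple $R$ of $m$ with $L^3<R\le CL^3$ and $\lambda^R\le\Lambda^{-L^3}$. Cut $\omega$ into pieces $\omega^{(0)},\omega^{(1)},\dots$ of length $R$. They are independent under $\nu$.

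Call a value of the pair $(\omega^{(i)},\omega^{(i+1)})$ *good* if some sequence with these two pieces is $(a',L)$-safe at all times in piece $i$. Put $\delta=e^{-cL}$. The pair fails to be good with probability at most $Re^{-3cL}\le\delta^2$. Let $\mathcal G_i$ be the set of values of $\omega^{(i)}$ given which the pair is good with probability at least $1-\delta$. Then $\mathcal G_i$ has probability at least $1-\delta$.

Define a measure $\nu'$ by drawing the pieces one after another from their laws under $\nu$. Condition $\omega^{(0)}$ to lie in $\mathcal G_0$. Condition $\omega^{(i+1)}$ to lie in $\mathcal G_{i+1}$ and to form a good pair with $\omega^{(i)}$. Each condition has probability at least $1-2\delta$. Hence
$$\nu'[w]\le(1-2\delta)^{-|w|}\nu[w]\quad\text{for all }w.\tag{11}$$

For $T\le L^3$ and fixed controls, the payoff over $T$ periods is $C\Lambda^{L^3}$-Lipschitz in the initial state and the parameter. By (C2) and the choice of $R$, whenever $|a-a'|\le\Lambda^{-L^3}$ we get
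$$\operatorname{dev}^j_T(a,\sigma^t\omega)\le(c_j+\varepsilon)T+C\tag{12}$$
for all $\omega\in\operatorname{supp}\nu'$, all $t$ and $j$, and all $T\in[L,L^3]$.

**Step 4: few initial states are lost.** Divide $\frac12O$ into at most $e^{CL^3}$ cells of diameter at most $\Lambda^{-L^3}$. In each cell that contains an $L$-regular point, choose one and construct its measure $\nu'$. Call the resulting family $\mathcal M_L$.

By (11), for large $L$ all these measures satisfy the hypothesis of Lemma 8 with a common $K_0$ and $\kappa=2^{-1/(2m)}$. Also by (11),
$$\|\rho^{\nu'}_{L^4}-\rho^\nu_{L^4}\|_{L^1}\le2\big((1-2e^{-cL})^{-L^4}-1\big),$$
which is summable in $L$. At $M=L^4$, the bound of Lemma 8 remains summable in $L$ after multiplication by $\#\mathcal M_L\le e^{CL^3}$. So, for almost every $a\in\frac12O$,
$$\sum_L\max_{\nu'\in\mathcal M_L}\|\rho^{\nu'}-\rho^\nu\|_{L^1}<\infty .$$

Fix such an $a$ that is $L$-regular for all large $L$, and let $\nu'_L$ be the measure chosen for its cell. The density $\rho^{\nu'_L}$ vanishes off $E_L=\Pi_a(\operatorname{supp}\nu'_L)$. Hence $\sum_L\int_{B\setminus E_L}\rho^\nu<\infty$. Therefore almost every point of $\{\rho^\nu>0\}$ lies in $E_L$ for all large $L$.

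**Step 5: the equilibrium property.** Take such a point $x_0$. Given $\beta$ close to $1$, choose $L$ with $L^2\le1/(1-\beta)<(L+1)^2$, and choose $\omega\in\operatorname{supp}\nu'_L$ with $\Pi_a\omega=x_0$.

Suppose that player $j$ first departs from $\omega$ at time $t$. By (10) and (12), for large $L$ his average payoff over the $T$ periods starting at $t$ falls by at least $\varepsilon/2$, for every $T\in[L,L^3]$. In (2), the other values of $T$ have total weight $O(1/L)$. So the deviation strictly lowers his payoff once $L$ is large, uniformly in $t$ and in the deviation. Together with Step 1, this proves the proposition. ∎

*Proof of Theorem 7.* Discard the exceptional sets of Proposition 11 for all codes. Metrize the weak topology by the bounded Lipschitz norm. For each $i$, apply Lemma 9 to the ball of radius $1/i$ about $\mu$, and then apply Proposition 11. For $\beta$ close to $1$ we obtain multistrategies, which are strict equilibria in case (b), whose empirical measures $\mathcal E_T$ lie within $1/i+C_i/T$ of $\mu$. Finally, let $i=i(\beta)$ tend to infinity so slowly that these multistrategies are available and $C_i(1-\beta)\to0$. ∎

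### 2.5. An Example

**Example 12 (Cooperation without monitoring).** Take any $N$-player game with two actions per player and payoffs $G^j(u)\in[0,1]$. Add a state on the circle:
$$x_{t+1}=3x_t+a(u_t),\qquad g^j(x,u)=G^j(u)+25\cos2\pi x,\qquad|a(u)|\le1/50 .$$

The three preimages of a point are equally spaced, so at most one of them has $\cos2\pi x>1/2$. With $\theta=6/25$, the bracket in (3) is therefore at most $\big(\frac23e^\theta(e^6+2e^3)\big)^T$. Hence $P^j(\theta,\mu)\le\theta+5.7$ and $r^j(\mu)\le24.75$ for every $\mu$.

Let $q$ be any distribution on $U$ with entropy at least $\log3$. Let $\mu$ be the image under $\pi_a$ of independent controls with law $q$, all digits being $0$. Then $\mu$ is feasible. Its states satisfy $|x|\le1/100$, so $\int g^jd\mu>24.9$. By Theorem 7, for almost every such $a$ and almost every $x_0$, each of these $q$ is the limiting frequency of play of strict open-loop equilibria.

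In a prisoner's dilemma with many players, this allows everybody to cooperate with frequency close to one. The vectors $a^j(u^j)$ may be arbitrarily small. By contrast, if $3x$ is replaced by a contraction, changing one action alters the discounted sum of the cosine terms by $O(|a|)$. For small $a$, no equilibrium then uses an action that is strictly dominated in $G$.

### 2.6. Proof of Lemma 8

We begin with a formula for overlaps. Let the controls of two words $w,w'$ first differ at time $\tau$, and let $p,p'$ be their prefixes of length $\tau$. Let $(x_t)$ and $(x'_t)$ be the paths of $(w,y)$ and $(w',y')$.

By (C1), $x_0=x'_0$ if and only if $x_\tau+z(p)=x'_\tau+z(p')$. For paths in $B$ this forces $|z(p)-z(p')|\le\operatorname{diam}B$. We call two words with the same controls *neighbors* if they satisfy this inequality. Each word has at most $C$ neighbors.

The equation $x_0=x'_0$ can also be written as
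$$\Theta:=F_{u'_\tau}(x_\tau)+a(u'_\tau)-x'_{\tau+1}=d'_\tau+A(z(p')-z(p)).\tag{13}$$
Here $\Theta$ has the form (4). By Lemma 4(a), on each slice (13) has a unique solution $s(y,y')$. Differentiating it gives
$$\Big|\det\frac{\partial s}{\partial y'}\Big|=|\det D\phi_{w'}(y')|\;\Gamma,\qquad\Gamma:=\frac{\prod_{t\le\tau}|\det DF_{u'_t}(x'_t)|}{|\det\partial_s\Theta|}.\tag{14}$$
If $y'\in Q$ and the solution lies in $O$, then $\Gamma\le CJ_O(p')$.

Let $\eta(a)\in[0,1]$ be a Lipschitz function that equals $1$ on $\frac12O$ and $0$ outside $O$. We have $\langle\rho_w,\rho_{w'}\rangle=\int_Q\rho_{w'}(\phi_w(y))\,dy$. Changing variables from $s$ to $y'$ yields
$$\int\eta\,\langle\rho_w,\rho_{w'}\rangle\,ds=\int_Q\int_Q\eta\,\Gamma\,dy'\,dy,\tag{15}$$
where the integrand on the right is evaluated at $s(y,y')$.

For $|w|=M+1$, let $w^-$ be the prefix of length $M$, and put $\Delta_w=\rho_w-\rho_{w^-}$. Then $\rho^\nu_{M+1}-\rho^\nu_M=\sum_w\nu[w]\Delta_w$. Given two such words, let $\tau\le M$ be maximal such that their first $\tau$ controls agree, and define $p,p'$ as before. The product $\Delta_w\Delta_{w'}$ vanishes unless $p,p'$ are neighbors. We claim that
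$$\Big|\int\eta\,\langle\Delta_w,\Delta_{w'}\rangle\,da\Big|\le C(M+1)\,\delta\,J_O(p'),\qquad\delta:=\lambda^{M-\tau}.\tag{16}$$

If $\tau=M$, this follows from $\|\Delta_w\|_{L^1}\le2$ and $\|\Delta_{w'}\|_\infty\le CJ_O(p')$.

If $\tau<M$, then on each slice the integral is an alternating sum of four integrals (15). It suffices to compare any two values of their integrands, taken at solutions $s$ and $\tilde s$. We may assume that $s$ corresponds to a parameter in $O$.

- By (C2), at that parameter the two functions $\Theta$ differ by at most $C\delta$. So $|s-\tilde s|\le C\delta$ by Lemma 4(a).
- Hence the two values of $\eta$ differ by at most $C\delta$. This settles the case in which the second parameter lies outside $O$.
- If both parameters lie in $O$, corresponding points of the paths at time $t\le M$ differ by at most $C(\delta+\lambda^{M-t})$. So the logarithms of the numerators of $\Gamma$ differ by at most $C(M+1)\delta$.
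- In the series (5) for $\partial_sx_{\tau+1}$ and $\partial_sx'_{\tau+1}$, the terms ending at time $t$ differ by at most $C\big((t-\tau)\lambda^{t-\tau}+1\big)\delta$. So the denominators of $\Gamma$, which are bounded below, differ by at most $C(M+1)\delta$.

Since $\Gamma\le CJ_O(p')$, integration over the slices that meet $O$ gives (16).

Now sum (16) with the weights $\nu[w]\nu[w']$. Using $\nu[p']J_O(p')\le K_0\kappa^\tau$ and the bound on the number of neighbors, we get
$$\int\eta\,\|\rho^\nu_{M+1}-\rho^\nu_M\|_{L^2}^2\,da\le C(M+1)\sum_{\tau\le M}\kappa^\tau\lambda^{M-\tau}.$$
All the densities are supported in $B$. By the Cauchy–Schwarz inequality, $\int_{\frac12O}\|\rho^\nu_{M+1}-\rho^\nu_M\|_{L^1}da$ decays exponentially. So $\rho^\nu_M$ converges in $L^1$ for almost every $a\in\frac12O$, at the stated rate in the mean. It also converges weakly to the image of $\nu$ under $\Pi_a$, which identifies the limit. ∎

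### 2.7. Proof of Lemma 5

Let $a$ be uniform on its ball and $x_0$ uniform on $X$, independently of each other and of $\xi$. Fix $\varepsilon$. The constants $C_1,\dots,C_4$ below do not depend on $\varepsilon$.

An *instance* consists of the other players' controls on $[0,\ell+T)$, kernels $q_i\in\mathcal Q$ that agree with them, and integers $\gamma_i$ with $|\gamma_i|\le m\|g^j\|_\infty+1$. There are at most $C^T$ instances. An instance is *admissible* for $(\xi,a)$ if (6) holds and $\gamma_i=\gamma(q_i)$ for all $i$. A path *meets the targets* if it earns at least $\sum_{i\le l}\gamma_i-\varepsilon T$ in its first $l$ blocks, for all $l$.

We show that, outside an event of exponentially small probability, player $j$ can meet the targets from time $\ell$ in every admissible instance. The Borel–Cantelli lemma then finishes the proof.

Let $q$ be the product of the $q_i$, a probability on $\mathcal A^T$. Call a word in its support *light* if $q[p]J(p)\le e^{2\varepsilon T}$ for each of its prefixes $p$.

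**Step 1: large overlaps start in few cubes.** Let $k=\lceil\varepsilon T\rceil$. For a cube $i$ of level $k$, put
$$E_i=\sum_{w,w'}q(w)q(w')\int\rho_w\rho_{w'}\,\mathbf 1\{x_\tau\in\text{cube }i\}\,dx_0 .$$
The sum is over pairs of light words with different controls, and $\tau$ is the first time at which the controls differ. We claim that, for cubes $i_1,\dots,i_K$ whose bumps have disjoint supports,
$$\mathbb E\,[E_{i_1}\cdots E_{i_K}]\le\big(CT\alpha_k^{-n}e^{2\varepsilon T}\big)^K.\tag{17}$$

Expand the product. Fix the pairs $(w_l,w'_l)$, and write the $l$th integral as an integral over the endpoint $y_l\in Q$ of the first path, as in Subsection 2.6. Let $u_l\ne u'_l$ be the controls at time $\tau_l$. We now form slices by adding $s_l$ to $\zeta_{k,i_l,u_l}$ and subtracting it from $\zeta_{k,i_l,u'_l}$, for $l\le K$. The allowed values of $s=(s_l)$ form a convex set. The expectation of a term is at most $(C\alpha_k^{-n})^K$ times the supremum of its integrals over such slices.

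Fix a slice and the $y_l$. Along the slice, each point of a path moves by at most $C\alpha_k$. So we may assume that $b_{k,i_l}=1$ at the point $x_{\tau_l}$ throughout the slice, since otherwise the integrand vanishes for large $T$.

The supports are disjoint, so a variation $\dot s$ changes the law of motion by at most $\max_l|\dot s_l|$ at any point. The computation of Lemma 4(a) therefore applies to $\Theta=(\Theta_1,\dots,\Theta_K)$, with $\Theta_l$ as in (13), in the norm $\max_l|s_l|$. It shows that, for fixed $(y'_l)$, the map $\Theta$ is injective on the slice and $|\det\partial_s\Theta|\ge C^{-K}$.

Change variables from $s$ to $(y'_l)$ as in (14). Since only light words are counted, the integral over the slice is at most $\prod_lCe^{2\varepsilon T}/q[p'_l]$. It vanishes unless each $p'_l$ is a neighbor of $p_l$. Summing with the weights $q(w_l)q(w'_l)$ gives (17).

Call a cube *bad* if $E_i>e^{C_2\varepsilon T}$. If $C_2$ and $T$ are large, (17) and Markov's inequality show that $K$ bad cubes with disjoint supports exist with probability at most $e^{-K\varepsilon T}$. Choose $K$, independent of $T$, so large that this stays exponentially small when summed over all instances. Outside this event, every instance has at most $9^nK$ bad cubes.

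**Step 2: a random path avoids small sets.** Fix $\xi$ and $a$. Draw $w$ from $q$, and draw $y$ uniformly from $Q$. We claim that there is $c>0$, depending only on $\mathcal Q$ and $\Lambda$, such that for every $t\le T$ and every ball of radius $\delta<1$ in $X$,
$$\Pr(x_t\text{ lies in the ball})\le C\delta^{c}.\tag{18}$$

Condition on the controls. The digit strings of the blocks are then independent, and each value has probability at most some $c_0<1$. Let $l=\lfloor\log(1/\delta)/(2\log\Lambda)\rfloor$. If $t+l\le T$, then by (C1) the event leaves at most $C$ choices for the $l$ digits starting at time $t$. So its probability is at most $Cc_0^{\,l/m-2}$. If $t+l>T$, then for each $w$ the event confines $y$ to at most $C$ sets of diameter $C\sqrt\delta$. This proves (18).

**Step 3: many states allow a good continuation.** Consider an admissible instance with at most $9^nK$ bad cubes. Let $\mathcal R\subset X$ be a closed set that the random path of Step 2 meets with probability at most $1/4$. Let $\mathcal S$ be the set of states from which, at time $\ell$, player $j$ has a path that avoids $\mathcal R$ and meets the targets. We claim that
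$$|\mathcal S|\ge e^{-C_3\varepsilon T}.\tag{19}$$

By (6) and Kolmogorov's maximal inequality, the random word is light and its path meets the targets with probability $1-o(1)$. By (18), the path avoids the bad cubes with probability $1-o(1)$. Both estimates are uniform over the instances. So with probability at least $1/2$ it has all these properties and also avoids $\mathcal R$.

Let $\rho$ be the density of $\phi_w(y)$ on this event. Distinct words with the same controls have disjoint sets $\phi_w(Q)$. Therefore
$$\|\rho\|_{L^2}^2\le\sum_{w\text{ light}}q(w)^2J(w)+\sum_{i\text{ not bad}}E_i\le e^{2\varepsilon T}+2^{kn}e^{C_2\varepsilon T}.$$
The set $\{\rho>0\}$ lies in $B$ and projects into $\mathcal S$. Since $\int\rho\ge1/2$, the Cauchy–Schwarz inequality gives (19).

**Step 4: the early states are separated.** Put $\ell_1=\lceil3C_3\varepsilon T\rceil$ and $k'=\lceil C_4\varepsilon T\rceil$. We claim that, with probability at least $1-C^{\ell_1}2^{-k'n}$, distinct control sequences of length at most $\ell_1$ lead from $x_0$ to states more than $2^{3-k'}$ apart in the sup-distance.

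There are at most $C^{\ell_1}$ pairs of words to consider. Let $y,y'\in Q$ be the endpoints of their paths, with $y$ belonging to the longer word. Use $y$ as a variable in place of $x_0$; the Jacobian is at most $1$.

- If the two control sequences differ at some time, apply Lemma 4(b) at the first such time, with $E$ the set of $y'$ close to $y$ modulo $\mathbb Z^n$.
- If one sequence extends the other, the earlier state is $\phi_{w}(y)$ for a nonempty suffix $w$ of the longer word. The map $y\mapsto y-\phi_w(y)$ is uniformly bi-Lipschitz.

In both cases the two states are close with probability at most $C2^{-k'n}$, which proves the claim.

Now choose $C_4$ so large that $C^{\ell_1}2^{-k'n}\le e^{-\varepsilon T}$ and $T(\#U)^{\ell_1}2^{-ck'}\to0$, with $c$ as in (18). Then choose $C_1$ so large that $\lambda^{\ell-\ell_1}=o(\alpha_{k'})$.

**Step 5: independent trials.** Fix an instance, and name two controls of player $j$ as $0$ and $1$. Each choice of his first $\ell_1$ controls defines a *trial*: he makes this choice, plays $0$ at time $\ell_1$, and then plays $1$ until time $\ell$.

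To each trial attach the coefficient $\zeta_{k',i,u}$, where $i$ is a cube containing its state at time $\ell_1$ and $u$ is the control profile at that time. Let $\mathcal R$ be the union of the supports of the corresponding bumps. By (18) and the choice of $C_4$, this set is allowed in Step 3.

Reveal $a$, $x_0$ and all coefficients of levels other than $k'$. Then reveal, in order of time, the coefficients of level $k'$ whose bumps have in their support a state reachable before time $\ell_1$. This determines all the states of Step 4. If they are separated, the attached coefficients are distinct and have not been revealed. Reveal all the others. Conditionally, the attached coefficients are still independent and uniform.

The set $\mathcal S$ is now determined, because the paths that define it avoid $\mathcal R$. The maps used by the trials from time $\ell_1+1$ to time $\ell$ are also determined, because player $j$ then plays $1$. The states of the trials at time $\ell_1+1$ are independent, and each is uniform on a cube of side $2\alpha_{k'}$.

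By the choice of $C_1$, at least half of each such cube is filled by whole tiles $\phi_w(Q)$, where $w$ has length $\ell-\ell_1-1$ and carries the controls of the trial. By bounded distortion, each trial lies in $\mathcal S$ at time $\ell$ with probability at least $|\mathcal S|/C$.

There are at least $2^{\ell_1}\ge e^{2C_3\varepsilon T}$ trials. So the probability that the states are separated, (19) holds, and no trial reaches $\mathcal S$ is at most $\exp(-e^{C_3\varepsilon T}/C)$. This remains exponentially small when summed over all instances. Together with Steps 1, 3 and 4, it proves the lemma. ∎

## 3. Variants of the Folk Theorem

### 3.1. Equilibrium Payoffs

Theorem 6 concerns families that have statistics. For payoffs we can drop this restriction. With $f+\xi$ as the law of motion, let $\mathcal P$ be the set of vectors $(\int g^jd\mu)_j$ with $\mu$ feasible. Let $r^j_-$ and $r^j_+$ be the infimum and the supremum of $r^j(\mu)$ over all invariant $\mu$.

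**Corollary 13.** *For almost every $\xi$, almost every $a$ and almost every $x_0$, the following hold as $\beta\to1$.*

*(a) The limits of payoff vectors of multistrategies are exactly the points of $\mathcal P$.*

*(b) Every $v\in\mathcal P$ with $v^j>r^j_+$ for all $j$ is a limit of payoffs of strict Nash equilibria.*

*(c) Every limit $v$ of Nash equilibrium payoffs lies in $\mathcal P$ and satisfies $v^j\ge r^j_-$ for all $j$.*

*Suppose also that $f$ does not depend on $u$ and that each $g^j$ depends only on $(x,u^j)$. Then $r^j_+-r^j_-\le C(|a|+\alpha)$.*

*Proof.* Entropy is affine and upper semicontinuous on the full shift, so the feasible measures form a compact convex set. Hence (7), (2) and Theorem 7(a) give (a). Part (b) follows from Theorem 7(b).

For (c), repeat the proof of Theorem 6(b) along a subsequence on which the empirical measures of the finitely many segments converge. Each limit is invariant, so its reservation value is at least $r^j_-$.

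For the last assertion, compare with the game in which $a=0$ and $\xi=0$. There $P^j(\theta,\mu)$ does not depend on $\mu$. Paths with the same word and endpoint differ by at most $C(|a|+\alpha)$ in the two games. So $P^j$ changes by at most $C(1+\theta)(|a|+\alpha)$. Since $P^j\ge\log2-\theta\|g^j\|_\infty$ and $r^j\le\|g^j\|_\infty$, the infimum in (3) may be restricted to $\theta\ge\theta_0$, with $\theta_0$ as in the proof of Theorem 6. The bound follows. ∎

Thus, when the players interact only through a small effect on the state, the theorem takes its classical form. Up to that small margin, the equilibrium payoffs are the feasible and individually rational ones.

### 3.2. Control Sets with Interior

A control chosen from an open set can select the entire future orbit. The folk theorem then fails, and equilibria may not exist.

**Proposition 14.** *Let $x_{t+1}=f(x_t)+u^1_t+\dots+u^N_t$, where $f$ and the payoffs $g^j=g^j(x)$ satisfy Assumption 1. Suppose that no $f$-invariant probability maximizes all the integrals $\int g^jd\mu$ at once. Then there is $\delta>0$ with the following property. If each $U^j\subset\mathbb R^n$ has nonempty interior and lies in the ball of radius $\delta$ about $0$, then for $\beta$ close to $1$ there is no open-loop Nash equilibrium from any initial state.*

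*Proof.* Let $M^j$ be the maximum of $\int g^jd\mu$ over the $f$-invariant probabilities. The inverse branches of $f$ are $\lambda$-contractions. So every controlled trajectory stays within $N\delta$ of an orbit of $f$. Conversely, for any sequence of controls, every orbit of $f$ stays within $N\delta$ of some controlled trajectory.

Fix all controls except $u^j_0$, and let $u^j_0$ range over a ball in $U^j$. After a number of periods that depends only on the radius of this ball, the state ranges over all of $X$. So player $j$ can join a trajectory that stays near an orbit whose average of $g^j$ is $M^j$. In an equilibrium, each player therefore gets at least $M^j-C\delta-o(1)$.

On the other hand, by (2) every payoff vector is within $C\delta+o(1)$ of the compact set of vectors $(\int g^jd\mu)_j$ with $\mu$ invariant under $f$. By hypothesis, this set has positive distance from $\{v:v^j\ge M^j\text{ for all }j\}$. For small $\delta$ and $\beta$ close to $1$, this is a contradiction. ∎
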